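# Hessenberg reduction of complex diagonal plus low rank matrices in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for the Hessenberg reduction of $A=D+UV^H$, where $D$ is an arbitrary complex $n\times n$ diagonal matrix and $U,V\in\mathbb C^{n\times k}$. For data of norm at most $1/\varepsilon$, it attains a backward error $\varepsilon$ on $D,U,V$, with probability at least $1-\varepsilon$, in $nk^{\omega-1}\log^{O(1)}(n/\varepsilon)$ bit operations. Here $\omega\le3$ is any constant larger than the exponent of matrix multiplication. The first column of the unitary transformation can be prescribed up to $\varepsilon$. The transformation and the Hessenberg matrix are returned in factored form. When $D$ is real or unitary, the cases for which an $O(n^2k)$ reduction was known, the Hessenberg matrix is also given by explicit low rank blocks. The method rests on a dimension-free bound for the numerical rank of blocks of Krylov projectors, and on a fast ordering of the eigenvalues that controls the conditioning of interpolation bases. A Schur form is obtained at the same cost.

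## 1. Introduction

Consider a matrix $A=D+UV^H$, with $D$ diagonal of order $n$ and $U,V\in\mathbb C^{n\times k}$, and a unit vector $b$. We seek a unitary $Q$ with first column $b$ such that $H=Q^HAQ$ is upper Hessenberg. This amounts to carrying out all $n$ steps of the Arnoldi process. The input consists of $O(nk)$ numbers, and we ask whether the cost can be nearly linear in $n$.

For real or unitary $D$, the reductions of [10, 13] are quadratic in $n$. Bini and Robol [7] obtained the cost $O(n^2k)$ for real $D$. Gemignani and Robol [14] reached it with stable transformations in both cases, and Bevilacqua, Del Corso and Gemignani [6] extended it to other compressed unitary matrices. We know of no published reduction of these matrices that is subquadratic in $n$. These methods use the rank symmetry of Hermitian and unitary matrices, which a general normal matrix lacks.

Nearly linear methods exist for related problems. They include Hermitian eigensolvers [16, 21] and Vandermonde least squares with nodes on the unit circle [26]. Over a finite field, the Frobenius form of a generic companion plus rank $k$ matrix can be found in about $nk^{\omega-1}$ operations [8]. That similarity is not unitary, and conditioning plays no role there.

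Our main result, Theorem 5.2, lowers the cost to
$$
nk^{\omega-1}\log^{O(1)}(n/\varepsilon)
$$
bit operations and allows every complex diagonal $D$. Up to logarithms, this improves on [14] by a factor $n/k^{\omega-2}$, and it is optimal for fixed $k$. The data are assumed to have norm at most $1/\varepsilon$. Unlike the method of [14], ours is randomized and approximate: it perturbs $D,U,V,b$ by at most $\varepsilon$ and solves the perturbed problem to accuracy $\varepsilon$. It is stable in the sense of [2], that is, polylogarithmic precision suffices. For general $D$, the entries of $H$ above the diagonal are accessed through a factored form.

The algorithm has three stages.

- **Reduction to diagonal form.** After a structured perturbation, we compute $A=X\Lambda X^{-1}$ with $X$ Cauchy-like. We adapt the regularization argument of [2, 3] and the equivalent sources of [27].
- **Ordering of the eigenvalues.** We order the eigenvalues so that the associated Lagrange bases of the Krylov spaces lose only polylogarithmically many bits. Leja orderings serve a similar purpose in [1], but their direct computation takes quadratic time. We solve and round a discrete version of the constrained equilibrium problem of [12, 23].
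- **Orthogonalization.** We orthogonalize these bases by recursive bisection, working with compressed Gram matrices.

Theorem 2.4 takes the place of rank symmetry. It states that if a subspace is invariant for a diagonal matrix up to $r$ dimensions, then the blocks of its orthogonal projector that join well separated regions of the plane have numerical rank $O(r\log^2(1/\eta))$ at accuracy $\eta$.

Section 2 proves this theorem and derives a solver from it. Sections 3, 4 and 5 treat the three stages. Subsection 5.2 contains the main result, and Subsection 5.3 describes an obstacle to extending it to block diagonal $D$. Section 6 lists open questions.

## 2. Rank structures in the plane

### 2.1. Conventions

Throughout, $n\ge2$, $1\le k\le n$, $0<\varepsilon\le1/2$ and $L=\log_2(n/\varepsilon)$. We write $\tilde O(x)$ for $xL^{O(1)}$ and $\mathrm{poly}$ for a quantity bounded by $2^{O(L)}$. A quantity is *moderate* if it is bounded by $2^{\tilde O(1)}$. All such bounds are known in advance and may be used by the algorithm. The norm $\|\cdot\|$ is the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, and $\mathbf 1$ is the vector of ones.

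An event holds *with high probability* (w.h.p.) if it fails with probability $O(\theta)$, where $\theta=2^{-cL}$. We use at most $(ncL)^{O(1)}$ such events. For a large constant $c$ they all hold with probability at least $1-\varepsilon$. The algorithm is stopped if it exceeds its time bound.

Numbers have $\tilde O(1)$ bits, so arithmetic and bit costs agree up to $\tilde O(1)$. Inputs and continuous random variables are regarded as exact numbers of which only the leading bits are read. The working tolerance is $\eta=2^{-p}$, with $p=\tilde O(1)$ sufficiently large, and all costs are polynomial in $p$. Local rounding errors on data of moderate size are kept below $\eta$. To follow their amplification, we write $x\lesssim\eta$ when $x\le\Gamma\eta$ for a moderate $\Gamma$ *independent of $p$*.

We use three published results.

- **(F1)** [11] A QR factorization of an $N\times s$ matrix, $N\ge s$, can be computed in $O(Ns^{\omega-1})$ operations, with normwise backward error polynomial in $N$ times the unit roundoff.
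- **(F2)** [2, Theorem 1.6] Let $M$ have order $N\ge28$ and $\|M\|\le1$. With probability at least $1/2$, in $N^\omega\log^{O(1)}(N/\eta)$ bit operations, one can compute a diagonal $\hat\Lambda$ and a matrix $\hat X$ of condition number at most $32N^{2.5}/\eta$ with $\|M-\hat X\hat\Lambda\hat X^{-1}\|\le\eta$. The residual can be checked at the same cost, so repetition gives success w.h.p.
- **(F3)** [25] If $Z_i$ are independent positive semidefinite matrices of order $N$, with $\|Z_i\|\le\varrho$ and $\sum\mathbb EZ_i=I$, then $\|\sum Z_i-I\|\le1/4$ except with probability $2Ne^{-1/(48\varrho)}$.

A *Gaussian* matrix has independent standard complex normal entries. For $M$ fixed and $\Omega$ Gaussian, both of order $s$,
$$
\Pr[\sigma_s(M+\Omega)\le t]\le s^2t^2,\qquad \Pr[\sigma_{s-1}(M+\Omega)\le t]\le s^3t^4, \tag{2.1}
$$
where the second bound needs $s\ge2$. Indeed, the least singular value is at least $s^{-1/2}$ times the least distance of a column from the span of the others. Such a distance is at most $\tau$ with probability at most $\tau^2$. If the last column is deleted first, this probability is at most $\tau^4$.

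### 2.2. The hierarchical structure

A family of points is *separated* if their moduli and the reciprocals of their mutual distances are $\mathrm{poly}$. We attach a point to each row and column of a matrix in one of two ways. Either rows and columns carry the same separated family, or all points have modulus $\mathrm{poly}$ and every row point is at distance at least $1/\mathrm{poly}$ from every column point.

Enclose the points in a square of side $\mathrm{poly}$ and subdivide it dyadically into half-open squares. Two squares of the same level are *neighbors* if their closures meet. They are *admissible* if they are not neighbors but their parents are. A square has at most 27 admissible partners. Every entry whose two points are distinct belongs to the block of exactly one admissible pair, at a level $O(L)$.

If $z,w$ lie in admissible squares of side $a$, and $c$ is the center of the square of $w$, then
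$$
|w-c|\le a/\sqrt2,\qquad |z-c|\ge 3a/2. \tag{2.2}
$$
The ratio of these bounds exceeds $2.1$. We need only the ratio 2, so the squares may be assigned using approximations of the points.

**Definition 2.1.** A *hierarchical representation of rank $s$* stores each admissible block as a product with inner dimension at most $s$. A block with at most $s$ rows and columns in total is instead stored entrywise. If rows and columns carry the same points, the diagonal is stored too.

This is the usual $\mathcal H$-matrix format [17]. With $N$ rows and columns, its size and the cost of a product with a vector are $\tilde O(Ns)$. A product with $s$ vectors costs $\tilde O(Ns^{\omega-1})$. To see this, note that a block with $m$ rows and columns costs $O(ms^{\omega-1})$ if $m>s$, and $O(sm^{\omega-1})=O(ms^{\omega-1})$ otherwise. The same bounds hold for the adjoint.

The next lemma is the basis of the fast multipole method [15].

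**Lemma 2.2.** Let $F_1,F_2$ have $r$ columns and moderate norm. The Cauchy-like matrix with entries $(F_1F_2^H)_{ij}/(z_i-w_j)$ has a hierarchical representation of rank $\tilde O(r)$ and error $\lesssim\eta$. It can be computed in $\tilde O(Nr^{\omega-1})$ operations from data known with error $\eta$. The same holds, with $r=1$, for the off-diagonal kernels $\ln|z-w|$, $|z-w|^{-2}$ and $\log(z-w)$, the last with some choice of branch in each entry.

*Proof.* Put $\xi=(w-c)/(z-c)$, so that $|\xi|\le1/2$ on an admissible block. Truncate
$$
\frac1{z-w}=\frac1{z-c}\sum_{l\ge0}\xi^l,\qquad \log(z-w)=\log(z-c)-\sum_{l\ge1}\frac{\xi^l}{l}
$$
after $O(p)$ terms, splitting $\xi^l$ as $((w-c)/a)^l(a/(z-c))^l$. The other two kernels follow by taking a real part and a squared modulus. Small blocks are formed directly by matrix multiplication. $\square$

The following procedure is the peeling method of [18, 20]. We include the error estimate that we need.

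**Lemma 2.3.** Let $M$ have order $N\le n$, moderate norm and separated points. Suppose that every admissible block has $\sigma_{s+1}\le\eta$, and that routines multiply any $Y$ by $M$ and $M^H$ with error at most $\eta\|Y\|$. Then w.h.p. a hierarchical representation of rank $s$ and error $\lesssim\eta$ is obtained from $O(L)$ calls on $s$ vectors and $\tilde O(Ns^{\omega-1})$ further operations.

*Proof.* Suppose that the levels preceding the current one are known with total error at most $\delta$, where $\delta\ge\eta$, and subtract them. Up to this error, the remainder couples only current squares whose integer coordinates differ by at most 3. Color the squares by their coordinates modulo 7. A test matrix supported on one color then reaches each block row through at most one block. Running through all pairs of colors, we can multiply every admissible block $M_0$ of this level, on either side, by its own test matrix. This takes $O(1)$ calls.

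If $M_0$ has at most $s$ rows, we read it directly. Otherwise we compute $M_0\Omega$ for a Gaussian $\Omega$ with $s$ columns, obtain an orthonormal factor $\Psi$ of the result from (F1), and then compute $\Psi^HM_0$.

Let $M_1$ be a best approximation of $M_0$ of rank at most $s$, and let $W$ contain its right singular vectors. By (2.1), w.h.p. $\|\Omega\|$ and $\|(W^H\Omega)^+\|$ are $\mathrm{poly}$. Since $M_1=M_1\Omega(W^H\Omega)^+W^H$, we get $\|(I-\Psi\Psi^H)M_0\|\le\mathrm{poly}\cdot\delta$.

Each level therefore multiplies the error by $\mathrm{poly}$, and the total factor is $2^{O(L^2)}$. The final remainder is diagonal and is read from its product with $\mathbf 1$. $\square$

### 2.3. Existence of the structure for projectors

A subspace $\mathcal S$ has *defect at most $r$* for a matrix $Z$ if $\{x\in\mathcal S:Zx\in\mathcal S\}$ has codimension at most $r$ in $\mathcal S$. Equivalently, its orthogonal projector $P$ satisfies $\operatorname{rank}((I-P)ZP)\le r$. A Krylov space of $D+UV^H$ has defect at most $k+1$ for $D$.

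The next proof combines rational functions, as in the bounds for displacement structure of [5], with nested regions, as in [4]. The pigeonhole argument on Gram determinants comes from dimension bounds for spaces of harmonic functions [19].

**Theorem 2.4.** Let $P$ be the orthogonal projector onto a subspace of defect at most $r$ for $Z=\operatorname{diag}(z_j)$. Let $c\in\mathbb C$, $\rho>0$ and $0<\eta\le1/2$. The submatrix of $P$ with columns $\{j:|z_j-c|\le\rho\}$ and rows $\{j:|z_j-c|\ge2\rho\}$ has $O(r\log^2(1/\eta))$ singular values that are at least $\eta$. The implied constant is absolute.

*Proof.* We may take $c=0$ and $\rho=1$. Let $q\ge1$ be the number of these singular values. Let $Y$ contain the corresponding right singular vectors, extended by zeros. For $0\le t\le\ln2$, let $\chi_t$ be the coordinate projector onto $\{j:|z_j|\ge e^t\}$, and set
$$
M(t)=Y^HP\chi_tPY.
$$
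This matrix is nonincreasing in $t$, and $\eta^2I\preceq M(t)\preceq I$. Divide $[0,\ln2]$ into $\lceil64\ln(1/\eta)\rceil$ intervals of equal length $w$. One of them, $[t,t+w]$, satisfies
$$
\ln\det M(t)-\ln\det M(t+w)\le q/32.
$$

Put $W=PYM(t)^{-1/2}$, and let $\varrho_j$ be the squared norm of its $j$th row. Then $W^H\chi_tW=I$, $\|W\|\le1/\eta$ and $\sum\varrho_j\le q/\eta^2$. Let $\mathcal R=\{j:e^t\le|z_j|<e^{t+w}\}$. The inequality $1-x\le-\ln x$ gives
$$
\sum_{j\in\mathcal R}\varrho_j=\operatorname{tr}\bigl(I-M(t)^{-1/2}M(t+w)M(t)^{-1/2}\bigr)\le q/32.
$$

Take $d=\lceil(2/w)\ln(32/\eta^2)\rceil=O(\log^2(1/\eta))$, and define
$$
f(z)=\frac{\xi(z)}{\xi(z)-\zeta},\qquad \xi(z)=\bigl(ze^{-t-w/2}\bigr)^d,\qquad 1\le|\zeta|\le2.
$$
Then $|f|\le\eta^2/8$ for $|z|\le e^t$, and $|f-1|\le\eta^2/8$ for $|z|\ge e^{t+w}$.

If $\zeta$ is uniform in its annulus, comparison with a disc of the same area gives $\mathbb E|\xi-\zeta|^{-1}\le2/\sqrt3$ for every $\xi$. Hence $\mathbb E|f(z)-1|\le4/\sqrt3<3$. So a set of $\zeta$ of positive measure satisfies $\sum_{\mathcal R}\varrho_j|f(z_j)-1|\le3q/32$. For these $\zeta$ we have, in the trace norm,
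$$
\|W^Hf(Z)W-I\|_*\le 3q/32+q/8. \tag{2.3}
$$

The matrix $Z_0=Z-(I-P)ZP$ leaves the range of $P$ invariant, and $Z^d-Z_0^d$ has rank at most $dr$. Choose $\zeta$ as above so that $f(Z)$ and $f(Z_0)$ are defined. The resolvent identity shows that $(I-P)f(Z)P=(I-P)(f(Z)-f(Z_0))P$ has rank at most $dr$. Now
$$
W^Hf(Z)W=M(t)^{-1/2}Y^Hf(Z)W-M(t)^{-1/2}Y^H(I-P)f(Z)PW.
$$
The first term has norm at most $1/8$, because $Y$ is supported where $|z_j|\le1$. By (2.3), $I_q$ is within trace norm $q/2$ of a matrix of rank at most $dr$. Therefore $q-dr\le q/2$, that is, $q\le2dr$. $\square$

### 2.4. Inverting Gram matrices

**Definition 2.5.** A positive semidefinite matrix $G$ with points $z_j$ is *$r$-tame* if the following holds for every $t>0$. The matrix $t(G+tI)^{-1}$ is the trailing block of the orthogonal projector onto a subspace of defect at most $r$ for $Z_1\oplus\operatorname{diag}(z_j)$, for some diagonal $Z_1$.

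For example, if $Z_1C-C\operatorname{diag}(z_j)$ has rank at most $r$, then $C^HC$ is $r$-tame. The required subspace is $\{(Cy,\sqrt t\,y)\}$.

**Theorem 2.6.** Let $G$ be $r$-tame, of order $N\le n$, with separated points. Suppose that $\tau\ge0$, $\|G\|$ and $\|(G+\tau I)^{-1}\|$ are moderate, and that a routine multiplies any $Y$ by $G$ with error at most $\eta\|Y\|$. Then w.h.p. we can compute hierarchical representations of $G$ and $(G+\tau I)^{-1}$ of rank $\tilde O(r)$ and error $\lesssim\eta$. The cost is $\tilde O(1)$ calls on $r$ vectors and $\tilde O(Nr^{\omega-1})$ further operations.

*Proof.* By (2.2) and Theorem 2.4, the matrices $(G+tI)^{-1}$ with $t\ge\eta$ satisfy the rank assumption of Lemma 2.3 with $s=\tilde O(r)$. So does $G$. To see this, take $t=2(1+\|G\|^2)/\eta$ in
$$
G=tI-t^2(G+tI)^{-1}+G^2(G+tI)^{-1},
$$
and use Theorem 2.4 with tolerance $\eta/(2t)$. This gives the representation of $G$.

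Suppose that we can apply a matrix $R$ of moderate norm with $\|I-R(G+tI)\|\le3/4$, where $t\ge\max(\tau,\eta)$. The iteration $y\leftarrow y+R(v-(G+tI)y)$ is a contraction. In $\tilde O(1)$ steps it applies $(G+tI)^{-1}$ with error $\lesssim\eta$. Lemma 2.3 then yields a representation of this inverse, which can serve as $R$ for any shift in $[t/2,t]$.

Start from a moderate $t\ge\max(1,\tau,2\|G\|)$ with $R=I/t$. Decrease $t$ by factors of at most 2, reaching $\max(\tau,\eta)$ in $\tilde O(1)$ steps. Errors do not accumulate, because each inverse is used only as a preconditioner for the next. The last inverse differs from $(G+\tau I)^{-1}$ by $\lesssim\eta$. $\square$

## 3. Reduction process: The diagonal form

### 3.1. A structured perturbation

Assume that $\|D\|,\|U\|,\|V\|\le1/\varepsilon$ and $\|b\|=1$. Let $\alpha=2\pi/\lceil4\pi/\varepsilon\rceil$. Round the real and imaginary parts of each diagonal entry $d_j$ to multiples of $\alpha$, and add $j\alpha/(2n)$. The entries move by at most $\varepsilon$ and become separated, and a real $D$ stays real. To keep a unitary $D$ unitary, apply the same operation to the arguments instead.

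Next add independent Gaussian matrices, multiplied by $\gamma=\varepsilon\sqrt\theta/n$, to $U$, $V$ and $b$. W.h.p. each changes by at most $\varepsilon/2$. Until Subsection 5.2, the symbols $D,U,V,b,A$ denote the perturbed data.

**Lemma 3.1.** W.h.p. $A=X\Lambda X^{-1}$, where $\Lambda=\operatorname{diag}(\lambda_j)$, $X\mathbf 1=b$, the norms $\|X\|$ and $\|X^{-1}\|$ are $\mathrm{poly}$, and the $2n$ points $d_i,\lambda_j$ are separated.

*Proof.* By (2.1), w.h.p. $1/\sigma_k(U)$ and all the $1/|u_{i1}|$ are $\mathrm{poly}$. Fix such a $U$. Let $\mathcal E$ be the event that $V$ has moved by at most $\varepsilon/2$. On $\mathcal E$ we have $\|A\|,\|D\|\le\nu$ for some $\nu=\mathrm{poly}$. Fix $z$ with $|z|\le\nu+1$.

Write $U=W_1R$ with $[W_0\ W_1]$ unitary. The matrix
$$
B=W_0^H(A-zI)=W_0^H(D-zI)
$$
does not depend on $V$. We claim that $\sigma_{n-k}(B)\ge1/\mathrm{poly}$ if $k<n$. Let $g$ be the least distance between the $d_j$. Let $y$ be a unit vector orthogonal to the columns of $U$, and put $s=\|y^H(D-zI)\|$. Outside the index $i$ for which $d_i$ is nearest to $z$, the vector $y$ has norm at most $2s/g$. The relation $y^HUe_1=0$ then gives $|y_i||u_{i1}|\le2s\|U\|/g$. Thus $1\le(2s/g)(1+\|U\|/|u_{i1}|)$, which proves the claim.

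Choose a unitary $[N_0\ N_1]$ with $N_1$ spanning $\ker B$. Then
$$
[W_0\ W_1]^H(A-zI)[N_0\ N_1]=
\begin{bmatrix}BN_0&0\\ *&\gamma R\end{bmatrix}
\begin{bmatrix}I&0\\0&M+\Omega\end{bmatrix},
$$
with $M$ fixed and $\Omega$ Gaussian of order $k$. On $\mathcal E$, the inverse of the first factor has norm $\mathrm{poly}$. By (2.1),
$$
\Pr[\mathcal E,\ \sigma_n(A-zI)\le t]\le\mathrm{poly}\cdot t^2,\qquad
\Pr[\mathcal E,\ \sigma_{n-1}(A-zI)\le t]\le\mathrm{poly}\cdot t^4. \tag{3.1}
$$

We now follow [2, 3]. The spectrum is simple almost surely, because the discriminant is a polynomial in $\bar V$ that does not vanish at $V=0$. Let $\kappa_j$ be the norms of the spectral projectors. The expansion of the resolvent at its poles shows that the area of $\{z:\sigma_n(A-zI)\le t\}$, divided by $\pi t^2$, tends to $\sum\kappa_j^2$ as $t\to0$. By (3.1), Fubini's theorem and Fatou's lemma, $\mathbb E[1_{\mathcal E}\sum\kappa_j^2]\le\mathrm{poly}$. Hence w.h.p. an eigenvector matrix $X_0$ with unit columns has $\|X_0^{-1}\|_F^2=\sum\kappa_j^2\le\mathrm{poly}$.

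On this event, two eigenvalues within distance $t\le1$ force $\sigma_{n-1}(A-zI)\le\mathrm{poly}\cdot t$ at a point $z$ of a grid of mesh $t$. There are $\mathrm{poly}/t^2$ relevant grid points, so this has probability at most $\mathrm{poly}\cdot t^2$. The first bound in (3.1), at $z=d_i$, separates the $\lambda_j$ from the $d_i$.

Finally, given $X_0$, each entry of $X_0^{-1}b$ is normal with variance at least $\gamma^2$. W.h.p. the reciprocals of these entries are $\mathrm{poly}$, and we take $X=X_0\operatorname{diag}(X_0^{-1}b)$. $\square$

### 3.2. From local problems to the diagonal form

We have $X\Lambda-DX=U(V^HX)$. Thus $X$ is Cauchy-like, and it is determined by $\Lambda$ and $V^HX$.

**Theorem 3.2.** Assume the conclusion of Lemma 3.1. For any $p=\tilde O(1)$, w.h.p. we can compute $\Lambda$ and $V^HX$ with error at most $2^{-p}$ in $\tilde O(nk^{\omega-1})$ operations.

*Proof.* We use a tolerance $\delta$, with $\log(1/\delta)=\tilde O(1)$, chosen at the end. In this proof $\mathrm{poly}$ may include fixed powers of $\log(1/\delta)$.

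*Local matrices.* Start from a square of side $\mathrm{poly}$ containing all the $d_i$ and $\lambda_j$. Split a square whenever it and its neighbors together contain more than $k$ of the $d_i$. At most $9n/k$ squares are split at each of $O(L)$ levels, so there are $\tilde O(n/k)$ leaves.

Fix a leaf $\mathcal B$ with center $c$ and side $a$. Call $d_i$ *near* if it lies in $\mathcal B$ or a neighbor, and *far* otherwise. Put
$$
F(z)=I-V^H(zI-D)^{-1}U,\qquad \Phi(z)=V_{\rm far}^H(zI-D_{\rm far})^{-1}U_{\rm far}.
$$
The function $\Phi$ is analytic and bounded by $\mathrm{poly}$ for $|z-c|\le1.4a$. Let $\zeta_1,\dots,\zeta_q$ be equispaced on $|\zeta-c|=a$, and let $R_l=(c-\zeta_l)\Phi(\zeta_l)/q$. The trapezoidal rule for Cauchy's integral gives
$$
\Bigl\|\Phi(z)-\sum_l\frac{R_l}{z-\zeta_l}\Bigr\|\le\mathrm{poly}\cdot0.8^q\qquad\text{on }\Delta=\{|z-c|\le0.8a\}.
$$

Define $A_{\mathcal B}=D_{\mathcal B}+U_{\mathcal B}V_{\mathcal B}^H$ as follows. The diagonal part is $D_{\mathcal B}=D_{\rm near}\oplus\zeta_1I_k\oplus\dots\oplus\zeta_qI_k$. The matrix $U_{\mathcal B}$ stacks $U_{\rm near},R_1,\dots,R_q$, and $V_{\mathcal B}$ stacks $V_{\rm near},I_k,\dots,I_k$. Let $F_{\mathcal B}$ be the analogue of $F$ for these data. For a suitable $q=\tilde O(1)$ we have $\|F-F_{\mathcal B}\|\le\delta^4$ on $\Delta$, and $A_{\mathcal B}$ has order $\tilde O(k)$.

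To evaluate $\Phi(\zeta_l)$, group the far points into the $O(L)$ squares that are admissible with $\mathcal B$ or one of its ancestors. Let $u_i,v_i$ denote the rows of $U,V$. Such a square $\mathcal B'$, with center $c'$ and side $a'$, contributes
$$
\sum_{m\ge0}(\zeta_l-c')^{-m-1}\sum_{d_i\in\mathcal B'}(d_i-c')^m v_i^Hu_i.
$$
Since $|\zeta_l-c'|\ge a'$, it suffices to take $\tilde O(1)$ terms, with powers scaled by $a'$. The inner sums are shared by all leaves. If $\mathcal B'$ contains $n'$ points, each inner sum costs $O((n'+k)k^{\omega-1})$. There are $\tilde O(n/k)$ such squares, and each point lies in $O(L)$ of them. So all local matrices are formed in $\tilde O(nk^{\omega-1})$ operations. Within the same cost, (F2) diagonalizes, for every leaf, a matrix $\hat A_{\mathcal B}$ within $\delta^4$ of $A_{\mathcal B}$.

*Eigenvalues.* Let $z\in\Delta$ be at distance at least $\delta$ from all the $d_i$ and $\lambda_j$. From $F(z)^{-1}=I+V^H(zI-A)^{-1}U$ we get
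$$
\|F(z)^{-1}\|,\ \|F_{\mathcal B}(z)^{-1}\|\le\mathrm{poly}/\delta.
$$
The Woodbury formula gives $\|(zI-A_{\mathcal B})^{-1}\|\le\mathrm{poly}/\delta^3<\delta^{-4}$. Thus $z$ is not an eigenvalue of any matrix on the segment from $A_{\mathcal B}$ to $\hat A_{\mathcal B}$.

Consider a circle of radius $\delta$ in $\Delta$ centered at some $d_i$ or $\lambda_j$. On it $\|F^{-1}(F-F_{\mathcal B})\|<1$, so $\det F$ and $\det F_{\mathcal B}$ have the same winding number. Moreover $\det F=\det(zI-A)/\det(zI-D)$, and likewise for $F_{\mathcal B}$. The matrices $D$ and $D_{\mathcal B}$ have the same eigenvalues in $\Delta$. Therefore $\hat A_{\mathcal B}$ has one eigenvalue inside each such circle about a $\lambda_j$, and none inside those about the $d_i$.

Keep the computed eigenvalues with $|\hat\lambda-c|\le0.75a$. Each is within $\delta$ of some $\lambda_j$, and every $\lambda_j\in\mathcal B$ is found. Since the spectrum is separated, duplicates from different leaves are removed by sorting on a grid.

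*Eigenvectors.* Let $\hat x$ be a unit eigenvector of $\hat A_{\mathcal B}$ for a retained $\hat\lambda$, and put $y=V_{\mathcal B}^H\hat x$. We have
$$
\|(\hat\lambda I-D_{\mathcal B})\hat x-U_{\mathcal B}y\|\le\delta^4,\qquad \|(\hat\lambda I-D_{\mathcal B})^{-1}\|\le\mathrm{poly}.
$$
Hence $\|y\|\ge1/\mathrm{poly}$ and $\|F(\hat\lambda)y\|\le\mathrm{poly}\cdot\delta^4$. Normalize $y$. The vector $x=(\hat\lambda I-D)^{-1}Uy$, which we do not form, satisfies
$$
(\hat\lambda I-A)x=UF(\hat\lambda)y,\qquad V^Hx=y-F(\hat\lambda)y.
$$
By Lemma 3.1, $x$ is within $\mathrm{poly}\cdot\delta$ of an eigenvector $x_j$ for $\lambda_j$, whose norm lies between $1/\mathrm{poly}$ and $\mathrm{poly}$. Also, $y$ is within $\mathrm{poly}\cdot\delta$ of $V^Hx_j$.

We now have approximate generators of an eigenvector matrix $X_1$ with $\|X_1^{\pm1}\|\le\mathrm{poly}$. The matrix $X_1^HX_1$ is $k$-tame, so Lemma 2.2 and Theorem 2.6 compute $X_1^{-1}b=(X_1^HX_1)^{-1}X_1^Hb$. Then $X=X_1\operatorname{diag}(X_1^{-1}b)$. The final error is $\delta$ times a moderate factor and a fixed power of $\log(1/\delta)$. We choose $\delta$ to make it at most $2^{-p}$. $\square$

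## 4. Reduction process: Ordering the eigenvalues

For any polynomial $f$ we have $f(A)b=Xf(\Lambda)\mathbf 1$. Bases of Krylov spaces can therefore be built by interpolation at the eigenvalues. A poor choice of nodes may give exponentially large condition numbers, and this section shows how to avoid that.

### 4.1. Properties of the logarithmic kernel

Let $z_1,\dots,z_N$, with $N\le n$, be separated. Choose $g=1/\mathrm{poly}$ with $|z_i|\le1/g$ and $|z_i-z_j|\ge g$ for $i\ne j$. Set $\mu=\theta/(nL)^4$, $\rho=\mu g$ and $R=1/\rho$. For $0\le\beta\le\mathrm{poly}$ define
$$
K^0_{ij}=\ln\frac R{\max(|z_i-z_j|,\rho)},\qquad K=K^0+\beta\mathbf 1\mathbf 1^T.
$$
The entries of $K^0$ lie in $[0,\kappa_0]$, where $\kappa_0=\ln(R/\rho)=O(L)$.

**Lemma 4.1.** Let $W$ be diagonal with $0\preceq W\preceq I$, and let $1\le t\le\mathrm{poly}$. Then:

(i) $K\succeq7I$.

(ii) The matrix $\Pi=(tI+KW)^{-1}KW$ satisfies $\|\Pi\|_\infty\le2$, and $\|(tI+KW)^{-1}\|_\infty\le3/t$.

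(iii) W.h.p. we can apply $(tI+KW)^{-1}$ to a vector of norm $\mathrm{poly}$, with error $\lesssim\eta$, in $\tilde O(N)$ operations.

*Proof.* (i) Let $f_j(z)=1/(z-z_j)$ for $\rho<|z-z_j|<R$, and $f_j=0$ elsewhere. Let $f=(f_1,\dots,f_N)$ and $K^1=\frac1{2\pi}\int f^Hf$, where the integral is with respect to area. Then $K^1_{jj}=\kappa_0$.

For $a\ne0$, the mean of $1/((z-a)\bar z)$ on $|z|=r$ is $r^{-2}$ if $r>|a|$, and 0 if $r<|a|$. For $a=z_i-z_j$, its integral over $\rho<|z|<R$ is therefore $2\pi\ln(R/|a|)$. The parts where $|z-a|\le\rho$ or $|z-a|\ge R$ contribute $O(\rho/|a|+|a|/R)=O(\mu)$. Hence $\|K^1-K^0\|=O(N\mu)\le1$.

On each of the disjoint annuli $\rho<|z-z_i|<g/2$, the function $\sum x_jf_j$ is $x_i/(z-z_i)$ plus a function analytic in the whole disc. Orthogonality of Laurent monomials gives $K^1\succeq\ln(1/(2\mu))I\succeq8I$. This proves (i), and also $\frac78K^1\preceq K^0\preceq\frac98K^1$.

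(ii) Let $v$ be real and $u=\Pi v$. Then $u=Kx$ with $x=W(v-u)/t$, so $x_i>0$ implies $u_i<v_i$. By (i), $\|x\|_1\le N\|u\|_\infty$. Consider the potential
$$
\mathcal U(z)=\sum_ix_i\Bigl(\beta+\ln\frac R{\max(|z-z_i|,\rho)}\Bigr),
$$
which satisfies $\mathcal U(z_i)=u_i$. On $|z-z_i|\le\rho$ it differs from $u_i$ by $O(\mu)\|x\|_1\le\|u\|_\infty/2$. On $|z|=Re^\beta$ its modulus obeys the same bound. It is subharmonic outside the discs $|z-z_i|\le\rho$ with $x_i>0$.

The maximum principle gives $\max_ju_j\le\|v\|_\infty+\|u\|_\infty/2$. Applying this also to $-v$ yields $\|u\|_\infty\le2\|v\|_\infty$. The second bound follows from $t(tI+KW)^{-1}=I-\Pi$.

(iii) Draw $s=O(NL^2)$ independent points $\zeta$ with density $\|f(\zeta)\|^2/(2\pi N\kappa_0)$. To draw one, choose $j$, the argument of $\zeta-z_j$ and $\ln|\zeta-z_j|\in(\ln\rho,\ln R)$ uniformly. Let $C_0$ have the rows $\sqrt{N\kappa_0/s}\,f(\zeta)/\|f(\zeta)\|$. Then $\mathbb E\,C_0^HC_0=K^1$. Applying (F3) after congruence by $(K^1)^{-1/2}$, w.h.p.
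$$
\tfrac34K^1\preceq C_0^HC_0\preceq\tfrac54K^1.
$$

A sample violates $\rho<|\zeta-z_i|<R$ for some $i$ with probability $O(N\mu)$. So w.h.p. none does, and $C_0$ is a Cauchy matrix with scaled rows. Lemma 2.2 computes the scaling factors and applies $C_0$, $C_0^H$ and $K$ in $\tilde O(N)$ operations.

Append the row $\sqrt\beta\,\mathbf 1^T$ to $C_0$ to obtain $C$. Then $\frac12K\preceq C^HC\preceq2K$, and $G=W^{1/2}C^HCW^{1/2}$ is 2-tame. Theorem 2.6 provides $(G+tI)^{-1}$. With this preconditioner, Richardson iteration with step $1/2$ for $tI+W^{1/2}KW^{1/2}$ contracts by a constant factor in the energy norm. We conclude by using
$$
t(tI+KW)^{-1}=I-KW^{1/2}(tI+W^{1/2}KW^{1/2})^{-1}W^{1/2}.\qquad\square
$$

### 4.2. A discrete equilibrium problem

Let $\psi(y)=1/(1+e^{-y})$, applied entrywise to vectors. We analyze Newton's method in the maximum norm, an approach also used for matrix scaling [9].

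**Lemma 4.2.** Let $h\in\mathbb R^N$ have norm $\mathrm{poly}$. For every $t\ge1$, the equation
$$
ty+K\psi(y)+h=0 \tag{4.1}
$$
has a unique solution $y(t)$. W.h.p. $y(1)$ can be computed with error $\lesssim\eta$ in $\tilde O(N)$ operations.

*Proof.* The equation says that $x=\psi(y)$ is a critical point of
$$
\tfrac12x^TKx+h^Tx+t\sum_j\bigl(x_j\ln x_j+(1-x_j)\ln(1-x_j)\bigr).
$$
This function is strictly convex on $[0,1]^N$, and its minimum is interior. The Jacobian of (4.1) is $tI+KW$ with $W=\operatorname{diag}\psi'(y)$. It is invertible, so $y(t)$ is smooth.

Let $y$ be an approximation whose error $\xi=y-y(t)$ has $\|\xi\|_\infty\le1$. Since $|\psi''|\le\psi'$, we can write $W\xi-(\psi(y)-\psi(y(t)))=Wv$ with $|v_j|\le e^{|\xi_j|}-1-|\xi_j|\le\xi_j^2$. The error after a Newton step is $\xi^+=\Pi v$. By Lemma 4.1(ii),
$$
\|\xi^+\|_\infty\le2\|\xi\|_\infty^2. \tag{4.2}
$$

Differentiating (4.1) gives $\frac d{dt}(ty(t))=\Pi y(t)$. Let $\nu=\ln\|K\|_\infty\ge1$. The entries with $|y_j|\le\nu$ contribute at most $2\nu$ to $\|\Pi y\|_\infty$. For the others $\psi'(y_j)|y_j|\le\nu e^{-\nu}$, so they contribute at most $3\|K\|_\infty\nu e^{-\nu}=3\nu$. Thus $ty(t)$ is $5\nu$-Lipschitz in the maximum norm.

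At $t_0=4(\|K\|_\infty+\|h\|_\infty)$, the vector 0 is within $1/4$ of $y(t_0)$. By (4.2), one Newton step reduces an error of $1/4$ to at most $1/7$, allowing for the inexact solve. We then replace $t$ by $t'=\max(1,t/(1+1/(100\nu)))$ and $y$ by $ty/t'$. The new error is at most $1.01/7+1/20<1/4$, so the process can continue.

We reach $t=1$ in $O(\nu\ln t_0)=O(L^2)$ steps and finish with $O(\log p)$ Newton steps. Each step costs $\tilde O(N)$ by Lemma 4.1(iii). $\square$

### 4.3. From equilibrium to interpolation nodes

We now apply the dependent rounding of [24], pairing coordinates according to the dyadic squares.

**Lemma 4.3.** Let $h\in\mathbb R^N$ have norm $\mathrm{poly}$, and let $0<m<N$ be an integer. W.h.p. we can find, in $\tilde O(N)$ operations, a set $S$ of $m$ indices such that the numbers
$$
\phi_j=h_j-\sum_{i\in S\setminus\{j\}}\ln|z_j-z_i|
$$
satisfy $\phi_i-\phi_j\le O(L^2)$ for all $i\in S$ and $j\notin S$.

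*Proof.* Take $\beta=4(\|h\|_\infty+\|K^0\|_\infty+\ln N)$, and apply Lemma 4.2 to $h-\beta m\mathbf 1$. With $y=y(1)$ and $x=\psi(y)$,
$$
y=-(h+K^0x)-\beta(\mathbf 1^Tx-m)\mathbf 1. \tag{4.3}
$$
If $\mathbf 1^Tx-m\ge1/4$, then all $y_j\le-\ln N$ and $\mathbf 1^Tx<1$, a contradiction. Similarly, $\mathbf 1^Tx-m\le-1/4$ would give $\mathbf 1^Tx>N-1$. Hence $|\mathbf 1^Tx-m|<1/4$.

Start from an approximation $\hat x\in[0,1]^N$ with entrywise error at most $\theta/N$, and process the dyadic squares from the finest level upward. While a square contains two fractional coordinates $i,i'$, move along the direction $e_i-e_{i'}$ to one of the two ends of the segment allowed by $[0,1]^N$. Choose the end at random so that the move has mean zero. Each move makes a coordinate integral, and a square needs at most three moves. At the end, round the possible remaining fractional coordinate to the nearest integer. The result is the indicator vector $\mathbf 1_S$ of a set of size $m$.

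Fix $j$. During the moves, $(K^0\hat x)_j$ is a martingale. Consider a move in a square at lattice distance $l$ from the square of the same level containing $z_j$. Its increment is $O(L)$ if $l\le1$, and $O(1/l)$ otherwise. There are $8l$ squares at distance $l\ge1$, and $l\le\mathrm{poly}$. The squares of these bounds add up to $O(L^2)$ per level and $O(L^3)$ in total. The initial approximation and the last rounding contribute $O(L)$. Azuma's inequality therefore gives, w.h.p.,
$$
\|K^0(\mathbf 1_S-x)\|_\infty=O(L^2).
$$
Since $\phi_j=h_j+(K^0\mathbf 1_S)_j-m\ln R+O(L)$, equation (4.3) shows that $\phi_i-\phi_j=y_j-y_i+O(L^2)$.

Each coordinate of $\hat x$ is also a martingale. By Markov's inequality, $\Pr[j\in S]\le2(x_j+\theta/N)$ and $\Pr[j\notin S]\le2(1-x_j+\theta/N)$. So w.h.p. $y_i\ge-\ln(N/\theta)$ for all $i\in S$, and $y_j\le\ln(N/\theta)$ for all $j\notin S$. $\square$

Bisect $\{1,\dots,n\}$ recursively down to singletons. We write an interval of this tree as $J=(m_0,m_2]$, and its children as $J'=(m_0,m_1]$ and $J''=(m_1,m_2]$. For a given ordering of the eigenvalues, set
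$$
\pi_m(z)=\prod_{i\le m}(z-\lambda_i),\qquad
C_J=\left[\frac{\pi_{m_1}(\lambda_j)}{\pi_{m_1}'(\lambda_i)(\lambda_j-\lambda_i)}\right]_{j\in J'',\,i\in J'}.
$$

**Theorem 4.4.** Let the $\lambda_j$ be separated and known with error $\eta$. In $\tilde O(n)$ operations, w.h.p. we can order them so that $\|C_J\|\le2^{O(L^2)}$ for all $J$. Within the same cost we obtain, with error $\lesssim\eta$, hierarchical representations of rank $\tilde O(1)$ of all the $C_J$, and the numbers $\log\pi_{j-1}(\lambda_j)$ modulo $2\pi\mathrm i$.

*Proof.* We proceed from the root. On reaching $J$, the sets of eigenvalues placed before $J$ and in $J$ are fixed, and we know $\log\pi_{m_0}(\lambda_j)$ for $j\in J$. Apply Lemma 4.3 to the eigenvalues in $J$, with $h_j=-\ln|\pi_{m_0}(\lambda_j)|$ and $m=|J'|$. Place the selected ones in $J'$. The use of approximate data changes the $\phi_j$ by at most 1.

For $i\in J'$ and $j\in J''$ we have $|\pi'_{m_1}(\lambda_i)|=e^{-\phi_i}$ and $|\pi_{m_1}(\lambda_j)|=e^{-\phi_j}$. This proves the bound on $C_J$. Later choices only permute its rows and columns.

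One product with the kernel $\log(z-w)$ gives the logarithms of all the $\pi'_{m_1}(\lambda_i)$ and $\pi_{m_1}(\lambda_j)$, and hence the data for the children. The errors add over the $O(\log n)$ levels. Divide both families by $\min_i|\pi'_{m_1}(\lambda_i)|$ before exponentiating. The generators of $C_J$ are then moderate, and Lemma 2.2 applies. The cost at $J$ is $\tilde O(|J|)$. $\square$

## 5. Reduction process: The Hessenberg form

### 5.1. Preserving the structure

Fix the ordering of Theorem 4.4. By Lemma 3.1, the Krylov space $\mathcal K_m=\{f(A)b:\deg f<m\}$ has dimension $m$ for $0\le m\le n$. Let $P_m$ be its orthogonal projector. Let $\ell_{m,i}$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_m$. For $J=(m_0,m_2]$ define
$$
Y_J=\bigl[(I-P_{m_0})\,\ell_{m_2,i}(A)b\bigr]_{i\in J},\qquad G_J=Y_J^HY_J,\qquad A_J=G_J^{-1}Y_J^HAY_J.
$$
The polynomials $\ell_{m_2,i}$, $i\in J$, form a basis of the multiples of $\pi_{m_0}$ of degree less than $m_2$. Hence the columns of $Y_J$ are a basis of $\mathcal K_{m_2}\ominus\mathcal K_{m_0}$. At the root, $Y_J=X$ and $A_J=\Lambda$. We attach the point $\lambda_i$ to the index $i$, and put $\Lambda_J=\operatorname{diag}(\lambda_i)_{i\in J}$.

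**Lemma 5.1.** For an interval $J$ with children $J',J''$, let
$$
E=\begin{bmatrix}0\\I\end{bmatrix},\qquad T_{J'}=\begin{bmatrix}I\\C_J\end{bmatrix},\qquad T_{J''}=E-T_{J'}G_{J'}^{-1}T_{J'}^HG_JE. \tag{5.1}
$$

(i) For either child $J^*$ we have $Y_{J^*}=Y_JT_{J^*}$. Consequently,
$$
G_{J^*}=T_{J^*}^HG_JT_{J^*},\qquad A_{J^*}=G_{J^*}^{-1}T_{J^*}^HG_JA_JT_{J^*}. \tag{5.2}
$$

(ii) All the matrices $Y_J$, $G_J^{\pm1}$, $T_J$ and $A_J$ have norm at most $2^{O(L^3)}$.

(iii) For every interval $J$ of the tree, $G_J$ is $(k+2)$-tame and $\operatorname{rank}(A_J-\Lambda_J)\le2$.

*Proof.* (i) For $i\in J'$, interpolation gives
$$
\ell_{m_1,i}=\ell_{m_2,i}+\sum_{j\in J''}(C_J)_{ji}\,\ell_{m_2,j}.
$$
This is the claim for $J'$. For $J''$, use $Y_{J''}=(I-P_{m_1})Y_JE$ and $P_{m_1}-P_{m_0}=Y_{J'}G_{J'}^{-1}Y_{J'}^H$.

(ii) Let $\vartheta=1+\max_J\|C_J\|$. We have $\|Y_{J'}\|\le\vartheta\|Y_J\|$ and $\|Y_{J''}\|\le\|Y_J\|$. Moreover $[I\ \ 0]\,T_{J'}=I$ and $[-C_J\ \ I]\,T_{J''}=I$. So the least singular value of $Y_J$ drops by a factor of at most $\vartheta$ in passing to a child. The tree has depth $O(L)$ and $\vartheta\le2^{O(L^2)}$, which bounds $Y_J$ and $Y_J^+$. The other bounds follow, since $T_{J^*}=Y_J^+Y_{J^*}$.

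(iii) For $t>0$ consider
$$
\mathcal S=\{(x+Y_Jy,\ \sqrt t\,y):x\in\mathcal K_{m_0},\ y\in\mathbb C^J\}.
$$
This is the orthogonal sum of $\mathcal K_{m_0}\oplus0$ and $\{(Y_Jy,\sqrt t\,y)\}$. The trailing block of its projector is therefore $t(G_J+tI)^{-1}$.

The elements of $\mathcal S$ are exactly the vectors
$$
\bigl((f_0+f_1)(A)b,\ \sqrt t\,(f_1(\lambda_i))_{i\in J}\bigr),
$$
where $\deg f_0<m_0$, $\deg f_1<m_2$ and $\pi_{m_0}$ divides $f_1$. Impose the two linear conditions that the coefficient of $z^{m_0-1}$ in $f_0$ and that of $z^{m_2-1}$ in $f_1$ vanish. Then $(zf_0,zf_1)$ is again an allowed pair, so $A\oplus\Lambda_J$ maps the vector into $\mathcal S$. Under the $k$ further conditions $V^H(f_0+f_1)(A)b=0$, the matrix $D\oplus\Lambda_J$ does the same. Thus $\mathcal S$ has defect at most $k+2$ for $D\oplus\Lambda_J$.

Finally take $x=0$. Under the same two conditions, now on $y$, we get $AY_Jy\in\mathcal K_{m_0}+Y_J\Lambda_Jy$. This means that $A_Jy=\Lambda_Jy$. $\square$

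The matrices $Y_J$ are never formed. The algorithm works with the smaller matrices in (5.1) and (5.2).

> **Algorithm Hess_Red**
>
> 1. Perturb the data and compute $\Lambda$ and $V^HX$ (Theorem 3.2).
> 2. Order the eigenvalues and compute the $C_J$ (Theorem 4.4).
> 3. At the root, represent $G_J=X^HX$ (Theorem 2.6) and set $A_J=\Lambda$.
> 4. Visit the intervals with $|J|>1$ from the root down. For $J^*=J'$ and then $J^*=J''$:
>    - use (5.1) and (5.2) as multiplication routines;
>    - represent $G_{J^*}$ and $G_{J^*}^{-1}$ (Theorem 2.6);
>    - represent $A_{J^*}$ (Lemma 2.3 with $s=2$).

### 5.2. Representing the output

We now return to the original data, and mark the perturbed data with a tilde.

**Theorem 5.2.** Let $n\ge2$, $1\le k\le n$ and $0<\varepsilon\le1/2$. Let $D\in\mathbb C^{n\times n}$ be diagonal and $U,V\in\mathbb C^{n\times k}$, all of norm at most $1/\varepsilon$, and let $b$ be a unit vector. There is a randomized algorithm, using $nk^{\omega-1}\log^{O(1)}(n/\varepsilon)$ bit operations, for which the following holds with probability at least $1-\varepsilon$.

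There exist a diagonal $\tilde D$ and matrices $\tilde U,\tilde V$, within $\varepsilon$ of $D,U,V$, and a unitary $Q$ with $\|Qe_1-b\|\le\varepsilon$, such that
$$
H=Q^H(\tilde D+\tilde U\tilde V^H)Q
$$
is unreduced upper Hessenberg. The algorithm returns the following, each with error at most $\varepsilon$.

(i) The matrices $Q$ and $H$, in factored forms of size $\tilde O(nk)$. These forms and their adjoints can be applied to one vector in $\tilde O(nk)$ operations, and to $k$ vectors in $\tilde O(nk^{\omega-1})$ operations.

(ii) The diagonal and subdiagonal of $H$, and the matrices $Q^H\tilde U$ and $Q^H\tilde V$.

(iii) If $D$ is real or unitary, a hierarchical representation of rank $2k+1$ of $H$, with the point $j$ attached to the index $j$. In this case $\tilde D$ is taken real or unitary, respectively.

*Proof.* Run Algorithm Hess_Red, and let $\tilde A=\tilde D+\tilde U\tilde V^H$. For each singleton put $q_j=Y_{\{j\}}G_{\{j\}}^{-1/2}$. This is a unit vector of $\mathcal K_j\ominus\mathcal K_{j-1}$. Hence $Q=[q_1,\dots,q_n]$ is unitary and $H$ is unreduced Hessenberg. Also, $q_1=\tilde b/\|\tilde b\|$ is within $\varepsilon$ of $b$.

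By Lemma 5.1(i),
$$
Q=X\,T^{(1)}\cdots T^{(d)}\operatorname{diag}\bigl(G_{\{j\}}^{-1/2}\bigr),\qquad d=\lceil\log_2n\rceil. \tag{5.3}
$$
Here $T^{(l)}$ is block diagonal. It has a block $[T_{J'}\ T_{J''}]$ for each interval $J$ split at step $l$, and a 1 for each singleton already reached.

*Errors.* Suppose that the $G_J$ and $A_J$ of one level are known with error $\eta_l\ge2^{-p}$. Formulas (5.1) and (5.2) involve a bounded number of factors, all of moderate norm by Lemma 5.1(ii). The resulting routines thus have error $\lesssim\eta_l$. By Lemma 5.1(iii), Theorem 2.6 applies to $G_{J^*}$ with $\tau=0$, and the admissible blocks of $A_{J^*}$ have rank at most 2. We may therefore take $\eta_{l+1}=\Gamma\eta_l$, with $\Gamma$ moderate and independent of $p$ and $l$.

The rank bounds concern the exact matrices, so ranks do not accumulate from level to level. The number $\Gamma^d$ is moderate, and so is the product of the norms of the factors in (5.3). Some $p=\tilde O(1)$ thus gives $Q$ to any prescribed accuracy $2^{-\tilde O(1)}$.

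*Cost.* Step 1 costs $\tilde O(nk^{\omega-1})$ and Step 2 costs $\tilde O(n)$. In Steps 3 and 4, an interval $J$ needs $\tilde O(|J|k^{\omega-1})$ operations and $\tilde O(|J|k)$ storage. The lengths at each level add up to at most $n$. Keeping (5.1), (5.3) and $H=Q^H\tilde AQ$ in factored form proves (i).

*Entries.* The matrices $Q^H\tilde U$ and $Q^H\tilde V$ are obtained from (i), and $h_{jj}=A_{\{j\}}$. Since $\ell_{j,j}=\pi_{j-1}/\pi_{j-1}(\lambda_j)$, we have
$$
q_j=\alpha_j^{-1}(I-P_{j-1})\tilde A^{j-1}\tilde b,\qquad \alpha_j=\pi_{j-1}(\lambda_j)\,G_{\{j\}}^{1/2}.
$$
Hence $h_{j+1,j}=\alpha_{j+1}/\alpha_j$. The logarithms of the $\alpha_j$ are known with error $\lesssim2^{-p}$, and $|h_{j+1,j}|\le\|\tilde A\|$. This proves (ii).

*Real and unitary $D$.* The matrix $Q^H\tilde DQ$ differs from $H$ by rank at most $k$. Its submatrices lying strictly below the diagonal thus have rank at most $k+1$. It is Hermitian or unitary, so in any partition with two square diagonal blocks, its two off-diagonal blocks have equal rank. This is the rank symmetry used in [14]. The submatrices of $H$ lying strictly above the diagonal therefore have rank at most $2k+1$. Lemma 2.3, applied with the routines of (i) at sufficient accuracy, proves (iii). $\square$

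For real $D$, put $U_1=Q^H\tilde U$ and $V_1=Q^H\tilde V$. Then $H-H^H=U_1V_1^H-V_1U_1^H$, so the data in (ii) are the condensed representation produced in [14]. For any $D$, all the entries of $H$ and $Q$ can be written out in $\tilde O(n^2k^{\omega-2})$ operations by (i).

**Corollary 5.3.** Under the assumptions of Theorem 5.2, and with the same cost and probability, its conclusions hold with $H$ upper triangular instead of unreduced Hessenberg, and with no condition on $Qe_1$.

*Proof.* Take the eigenvalues in any order. Replace $\mathcal K_m$ by the span of the first $m$ columns of $X$, and put $Y_J=(I-P_{m_0})X[:,J]$. Parts (i) and (ii) of Lemma 5.1 hold with $C_J=0$. The subspace $\mathcal S$ is now invariant for $\tilde A\oplus\Lambda_J$, so $G_J$ is $k$-tame and $A_J=\Lambda_J$. The subdiagonal of $H$ is zero, and the rest of the proof is unchanged. $\square$

### 5.3. The block diagonal case

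One may ask whether $D$ can be replaced by a general banded or quasiseparable matrix. With a prescribed first column, even $3\times3$ diagonal blocks would give a nearly linear, high accuracy solver for sparse linear systems. We know of no such solver; see [22] for this problem.

**Proposition 5.4.** Suppose that, for every $\varepsilon$, every unit vector $b$ and every block diagonal $A$ with $3\times3$ blocks and $\|A\|\le1/\varepsilon$, the following can be done in $\tilde O(n)$ operations: apply $Q$ and $Q^H$ to a unit vector with error $\varepsilon$, for a unitary $Q$ such that $\|Qe_1-b\|\le\varepsilon$ and $Q^H(A+E)Q$ is Hessenberg for some $\|E\|\le\varepsilon$.

Then every system $Mx=f$ of order $m$, with at most three nonzeros per row, $\|M\|,\|f\|\le1$ and $\|M^{-1}\|\le\kappa$, can be solved with error $\delta\le1/2$ in $m\log^{O(1)}(m\kappa/\delta)$ operations.

*Proof.* Write row $i$ of $M$ as $w_i^T\Sigma_i$. Here $w_i\in\mathbb C^3$ lists its nonzero entries, padded with zeros, and the three rows of $\Sigma_i$ are coordinate vectors. Complete $w_i^T$ to a matrix $X_i$ with orthogonal rows, the two new rows having norm $\alpha=\delta/(3m\kappa^2)$. Let $X=\bigoplus X_i$, and let $\Sigma$ stack the $\Sigma_i$. Up to a row permutation,
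$$
X\Sigma=\begin{bmatrix}M\\ \alpha N\end{bmatrix},\qquad \|N\|\le\sqrt{3m}.
$$

Let $Z$ be the diagonal matrix of the $m$th roots of unity, and let $\Lambda$ be the diagonal matrix with $\Lambda\Sigma=\Sigma Z$. Put $A=X\Lambda X^{-1}$ and $b=X\Sigma\mathbf 1/\|X\Sigma\mathbf 1\|$. The matrix $[b,Ab,\dots,A^{m-1}b]$ is a multiple of $X\Sigma$ times the Fourier matrix. Its condition number and all the $\|A^j\|$ are polynomially bounded in $m\kappa/\delta$.

For $\varepsilon=(m\kappa/\delta)^{-c}$ with $c$ large, the Krylov matrix of $A+E$ and $Qe_1$ therefore has full rank. Its range is spanned by the first $m$ columns of $Q$, and lies within angle $(m\kappa/\delta)^{O(1)}\varepsilon$ of the range of $X\Sigma$. Using $Q$, we can thus approximate the projection of $(f,0)$ onto the latter range. This projection is $X\Sigma x_\alpha$, where
$$
x_\alpha=(M^HM+\alpha^2N^HN)^{-1}M^Hf,\qquad \|x_\alpha-M^{-1}f\|\le3m\alpha^2\kappa^3\le\delta/2.
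$$
Multiplying by $X^{-1}$ reveals every entry of $x_\alpha$, because $M$ has no zero column. $\square$

## 6. Conclusions and Future Work

With randomization and polylogarithmic precision, a diagonal plus rank $k$ matrix can be brought to Hessenberg form, in a compressed representation and with a small structured backward error, in $\tilde O(nk^{\omega-1})$ bit operations. The diagonal need not be real or unitary, and the first column of the transformation can be prescribed up to the tolerance.

The result is asymptotic. The power of $\log(n/\varepsilon)$ in our analysis is large, and we have not implemented the method, so we make no claim that it outperforms [14] at practical sizes. It remains open whether $O(\log(n/\varepsilon))$ bits of precision suffice at this cost, whether randomness can be avoided, and whether the square of the logarithm in Theorem 2.4 is necessary.
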